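# ON THE EXACT RATE OF CONVERGENCE OF METHODS OF CENTERS FOR SMOOTH CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

*Summary.* — We consider convex programs with $C^\infty$ data and a Slater point. For every infinite bounded sequence generated by the logarithmic method of centers, the $k$-th root of the error in the objective converges to $\kappa/(1+\kappa)$, where $\kappa=\sum_i 1/N_i$. The order $N_i$ of the $i$-th constraint is $1$, an even integer or $\infty$, and a finite recursion determines it from the Taylor series of the data at one solution. No strict complementarity, growth condition or uniqueness of solutions or multipliers is required. For analytic data the quotients of successive errors have the same limit. Examples show that the quotients may diverge for $C^\infty$ data, and that the roots may diverge for $C^r$ data with any finite $r$. If the least order is finite and greater than one, we also obtain the exact order of superlinear convergence of the method of centers with inverse powers.

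## 1. INTRODUCTION

The method of centers of Huard [8] solves a convex program

$$f_0(x)\to\min!\quad\text{subject to } x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m \tag{1}$$

through the auxiliary problems

$$-\ln (t_k-f_0(x))-\sum_{i=1}^m\ln(-f_i(x))\to\min!\quad\text{subject to } x\in X. \tag{2}$$

The objective value at a solution $x^k$ of (2) serves as the next level $t_{k+1}$. Throughout, we normalize the optimal value of (1) to zero, so that $t_k$ is the error in the objective.

The rate of this method was studied by Lootsma [10] and Mifflin [11]. Our starting point is the estimate of Großmann/Kaplan [7, theorem 7]. Suppose that the Slater condition holds, that $x^k\to x^*$ and that the Lagrange multiplier is unique. Then

$$\frac{p^+}{1+p^+}\le\liminf_{k\to\infty}\frac{t_{k+1}}{t_k}\le\limsup_{k\to\infty}\frac{t_{k+1}}{t_k}\le\frac{p^0}{1+p^0}, \tag{3}$$

where $p^+$ counts the positive multipliers and $p^0$ the constraints active at $x^*$. This determines the rate only under strict complementarity.

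Degenerate problems have mostly been investigated through the logarithmic barrier trajectory, on which the points $x^k$ lie. Jittorntrum/Osborne [9] and Wright/Orban [15] describe its square root behaviour under second order sufficient conditions. Da Cruz Neto/Ferreira/Monteiro [3] treat a class of semidefinite programs with similar behaviour. For analytic or polynomial data, Graña Drummond/Peterzil [6] prove convergence of the trajectory, and Basu/Mohammad-Nezhad [1] obtain Hölder rates and smooth reparametrizations. The o-minimal tools of these two papers do not cover general $C^\infty$ data. For such data the trajectory can be very irregular, as Gilbert/Gonzaga/Karas [5] show.

In this paper we replace (3) by an equality for smooth problems. We attach an order $N_i\in\{1,2,4,6,\dots,\infty\}$ to each constraint. Under the assumptions (A1)–(A3) below we prove

$$\lim_{k\to\infty}t_k^{1/k}=\rho:=\frac{\kappa}{1+\kappa},\qquad \kappa:=\sum_{i=1}^m\frac1{N_i}, \tag{4}$$

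where $1/\infty=0$. For analytic data we also prove $t_{k+1}/t_k\to\rho$ (theorem 2). The estimate (3) needs no smoothness. Section 5 shows that some restriction is necessary for (4): the limit can fail to exist for data of any finite differentiability.

Two of our tools have predecessors. Schulz [12] uses orders of vanishing along lines to extract a weighted homogeneous principal part of a single convex function of finite type. Sections 2 and 3 adapt this idea to coupled inequalities, which need not be of finite type. That exponents multiply along chains of convex constraints is familiar from error bounds for quadratic and polynomial systems, see Wang/Pang [14], Borwein/Li/Yao [2] and the recent paper [4].

Let $X=\{x\in R^n\mid f_i(x)\le0,\ i=m+1,\dots,M\}$ with $M\ge m\ge1$. The case $M=m$ means $X=R^n$. We assume:

**(A1)** The functions $f_0,\dots,f_M:R^n\to R$ are convex, and some $\tilde x$ satisfies $f_i(\tilde x)<0$ for $i=1,\dots,M$.

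**(A2)** The solution set $S$ of (1) is nonempty, and all $f_i$ are $C^\infty$ in a neighbourhood of $S$.

For $t>0$ put

$$\Omega(t)=\{x\mid f_0(x)\le t,\ f_i(x)\le 0,\ i=1,\dots,M\}.$$

A *center of level $t$* is a maximizer of $(t-f_0(x))\prod_{i=1}^m(-f_i(x))$ on $\Omega(t)$. The method reads:

*step 1:* Choose $t_1>0$ and put $k:=1$.

*step 2:* Find a center $x^k$ of level $t_k$.

*step 3:* Put $t_{k+1}:=f_0(x^k)$. Stop if $t_{k+1}=0$. Otherwise increase $k$ by one and return to step 2.

In statements about the method we also assume:

**(A3)** The generated sequence $\{x^k\}$ is infinite and bounded.

If $S$ is bounded, then the centers exist and are bounded. The method can stop only at a solution where $f_1,\dots,f_m$ are all negative.

We may add a constraint $\|x\|^2-R^2\le0$ to the description of $X$. Here the open ball is chosen to contain $\tilde x$, the closure of $\{x^k\}$ and any finitely many solutions under consideration. The points $x^k$ remain centers, and the problem is unchanged near these solutions. **We therefore take $X$ to be compact in all proofs.**

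We write $\varphi\asymp\psi$ if $\varphi/\psi$ eventually stays between two positive constants.

## 2. ORDERS OF THE CONSTRAINTS

Fix $x^*\in S$ and translate it to the origin. Let

$$I=\{i\in\{1,\dots,M\}\mid f_i(0)=0\},\qquad I_0=I\cup\{0\}.$$

For $j\in I_0$ write $f_j=\ell_j+h_j$ with $\ell_j(x)=\nabla f_j(0)^Tx$. The function $h_j$ is convex and nonnegative. The critical cone is

$$C=\{d\mid \ell_j(d)\le0,\ j\in I_0\}.$$

By (A1) we have $\ell_i(\tilde x)<0$ for $i\in I$, and there is a Lagrange multiplier $u\ge0$ with $\ell_0+\sum_{i\in I}u_i\ell_i=0$. In particular $\ell_0$ vanishes on $C$.

Let $\omega_j(d)$ be the order of vanishing of $s\mapsto h_j(sd)$ at $s=0$. Since $h_j\ge0$, it belongs to $\{2,4,\dots,\infty\}$. The inequality

$$0\le h_j(s(d+d'))\le\tfrac12h_j(2sd)+\tfrac12h_j(2sd')$$

shows that every set $\{d\mid\omega_j(d)\ge r\}$ is a linear subspace. Hence $\omega_j$ takes only finitely many values.

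Put $N_0=1$, and put $N_i=\infty$ for $i\notin I_0$. The remaining *orders* are defined by the system

$$N(d)=\min_{j\in I_0}N_j\,\omega_j(d),\qquad N_i=\max\big(\{1\}\cup\{N(d)\mid d\in C,\ \ell_i(d)<0\}\big),\quad i\in I. \tag{5}$$

**LEMMA 1:** *The system (5) has exactly one solution in $\{1,2,3,\dots,\infty\}^I$. It is reached after $\operatorname{card}I$ successive substitutions, starting from $N_i=\infty$, $i\in I$. Each $N_i$ is $1$, even or $\infty$. For $i\ge1$ we have $N_i=1$ if and only if $u_i>0$ for some Lagrange multiplier $u$.*

*Proof:* The right hand side of (5) is monotone in $(N_j)$. So the iterates $N^{(\nu)}$ decrease and become stationary at a solution.

Let $(N_j)$ be any solution. Then $N_j^{(\nu)}\ge N_j$ for all $j$ and $\nu$, with equality when $N_j=\infty$. Let $N_i<\infty$, and suppose that $N_j^{(\nu)}=N_j$ for all $j$ with $N_j<N_i$. If $d\in C$ and $\ell_i(d)<0$, then $N(d)\le N_i$. The minimum defining $N(d)$ is therefore attained at an index with $N_j\le N_i/2$. Hence $N_i^{(\nu+1)}=N_i$. Taking the indices in order of increasing $N_i$, we obtain $N_i^{(\operatorname{card}I)}=N_i$ for all $i$. This also proves uniqueness.

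Every $N(d)$ is even or infinite. Thus $N_i=1$ holds exactly when $\ell_i\ge0$ on $C$. By the Farkas lemma this means that $\sum_{j\in I_0}\lambda_j\ell_j=0$ for some $\lambda\ge0$ with $\lambda_i>0$. Evaluation at $\tilde x$ gives $\lambda_0>0$, and division by $\lambda_0$ gives a multiplier. ■

The sets $\{d\mid N(d)\ge r\}$ are again subspaces. For each $i\in I$ with $N_i>1$ we fix a vector

$$d^i\in C\quad\text{with}\quad \ell_i(d^i)<0,\quad N(d^i)=N_i. \tag{6}$$

We write $a_j=1/N_j$ and $J=\{j\in I_0\mid N_j<\infty\}$.

**LEMMA 2:** *Let $0<\beta\le\min_{j\in J}a_j$ and $b_j=\max\{a_j,\beta\}$. There are $c>0$ and points $\hat x(t)$, $0<t\le1$, with $\hat x(t)\to0$ as $t\to0$ and*

$$f_0(\hat x(t))\le t/2,\qquad f_i(\hat x(t))\le-c\,t^{b_i},\quad i=1,\dots,M. \tag{7}$$

*Proof:* If $I$ is empty, take $\hat x(t)=0$. Otherwise complete (6) by setting $d^i=\tilde x$ when $N_i=1$, and put

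$$\hat x(t)=\frac{\varepsilon}{\operatorname{card}I}\sum_{i\in I}t^{b_i}d^i,\qquad 0<\varepsilon\le1 .$$

We have $b_i\,\omega_j(d^i)\ge b_j$ for all $i\in I$ and $j\in I_0$. Indeed, if $N_i=1$ or $N_j=\infty$, then $b_i\ge b_j$. In the other cases the claim follows from $N_j\omega_j(d^i)\ge N_i$.

Consequently $h_j(sd^i)=O(s^r)$ on $[0,1]$ with $r=\max\{2,b_j/b_i\}$. By convexity,

$$h_j(\hat x(t))\le c_1\varepsilon^2t^{b_j},\qquad j\in I_0 .$$

Since $\ell_j(d^i)\le0$ and $\ell_j(d^j)<0$ for $i,j\in I$, we have $\ell_j(\hat x(t))\le-c_2\varepsilon t^{b_j}$ for $j\in I$. Since $\ell_0$ vanishes on $C$, we have $\ell_0(\hat x(t))\le c_3\varepsilon t$. The constants are positive and do not depend on $\varepsilon$ or $t$. A small $\varepsilon$ gives (7) for the indices in $I_0$, and by continuity for the inactive constraints. ■

## 3. ESTIMATIONS VIA A RESCALED PROBLEM

Define the decreasing subspaces

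$$V_1=R^n,\qquad V_r=\operatorname{span}\{d\in C\mid N(d)\ge r\},\quad r=2,3,\dots,\infty .$$

We have $V_r=V_\infty$ for large $r$. The subspace property of $N(\cdot)$, the system (5) and $\ell_0|_C=0$ give

$$N(d)\ge r\ \text{ on } V_r,\qquad \ell_j=0\ \text{ on } V_r\quad\text{if } j\in J \text{ and } r>N_j. \tag{8}$$

Choose a basis $e^1,\dots,e^n$ and numbers $n_l\in\{1,2,\dots,\infty\}$ such that $V_r=\operatorname{span}\{e^l\mid n_l\ge r\}$ for every $r$. Put $w_l=1/n_l$. We split $x=y+z$ according to

$$R^n=Y\oplus Z,\qquad Y=\operatorname{span}\{e^l\mid n_l<\infty\},\qquad Z=V_\infty .$$

On $Y$ we use the dilations $D_ty=\sum_l t^{w_l}y_le^l$. The *weight* of a monomial $y^\alpha z^\gamma$ is $\sum_l w_l\alpha_l$.

**LEMMA 3:** *Let $j\in J$. The limits*

$$L_j(\eta)=\lim_{t\to0}t^{-a_j}\ell_j(D_t\eta),\qquad H_j(\eta)=\lim_{t\to0}t^{-a_j}h_j(D_t\eta)$$

*exist uniformly on bounded subsets of $Y$. The function $H_j$ is a nonnegative convex polynomial, and $H_j(D_s\eta)=s^{a_j}H_j(\eta)$. Put $G_j=L_j+H_j$. If $t_\nu\to0$, $\eta^\nu\to\eta$ in $Y$ and $z^\nu\to0$ in $Z$, then*

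$$\liminf_{\nu\to\infty}t_\nu^{-a_j}f_j(D_{t_\nu}\eta^\nu+z^\nu)\ge G_j(\eta). \tag{9}$$

*Proof:* By (8), $\ell_j(e^l)=0$ when $n_l>N_j$. Hence $\ell_j$ vanishes on $Z$, and

$$L_j(\eta)=\sum_{n_l=N_j}\eta_l\,\ell_j(e^l).$$

Next we show that the Taylor series of $h_j$ contains no monomial of weight below $a_j$. For $\varepsilon>0$ put $w_l'=w_l$ if $n_l<\infty$, and $w_l'=\varepsilon$ otherwise. By (8), $N_j\omega_j(e^l)\ge n_l$. So for each $\xi\in R^n$,

$$0\le h_j\Big(\sum_l t^{w_l'}\xi_le^l\Big)\le\frac1n\sum_l h_j\big(nt^{w_l'}\xi_le^l\big)=O(t^{a_j}).$$

Suppose that the Taylor series is nonzero, and let $b$ be the least $w'$-weight of its monomials. All $w'_l$ are positive. By Taylor's formula, $t^{-b}h_j(\sum_l t^{w_l'}\xi_le^l)$ tends to a nonzero polynomial in $\xi$. Hence $b\ge a_j$. Letting $\varepsilon\to0$ for each fixed monomial proves the claim.

Taylor's formula now shows that $H_j$ exists and is the part of weight $a_j$ of the Taylor series of $h_j|_Y$. It is convex and nonnegative as a limit of such functions.

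The Taylor series of $(\partial h_j/\partial z_l)|_Y$ also contains only weights $\ge a_j$. These derivatives are therefore $O(t_\nu^{a_j})$ at $D_{t_\nu}\eta^\nu$. By convexity,

$$h_j(D_{t_\nu}\eta^\nu+z^\nu)\ge h_j(D_{t_\nu}\eta^\nu)-O(t_\nu^{a_j}\|z^\nu\|),$$

and (9) follows. ■

**LEMMA 4:** *Let $t_\nu\to0$, and let the points $y^\nu+z^\nu\in\Omega(t_\nu)$ tend to $0$. Then $\{D_{t_\nu}^{-1}y^\nu\}$ is bounded.*

*Proof:* Suppose not. Put $\tau_\nu=\max_l|y_l^\nu|^{n_l}$. Then $\tau_\nu\to0$. Along a subsequence we have $t_\nu/\tau_\nu\to0$ and $D_{\tau_\nu}^{-1}y^\nu\to\eta\ne0$. Applying (9) with $\tau_\nu$ gives

$$G_j(\eta)\le0,\qquad j\in J. \tag{10}$$

Let $r=\min\{n_l\mid\eta_l\ne0\}$ and $d=\sum_{n_l=r}\eta_le^l$. Then $d\in V_r\setminus V_{r+1}$. We shall derive the contradiction $d\in V_{r+1}$.

First we show that $N(d)>r$. If $N_j\ge r$, then $N_j\omega_j(d)\ge2r$. If $N_j<r$, then $L_j(\eta)=0$, and (10) gives $H_j(\eta)=0$. So $H_j(D_s\eta)=0$ for every $s>0$. By convexity $H_j$ vanishes on the segment from $0$ to $D_s\eta$. Being a polynomial, it vanishes on the whole line through these points. Since $s^{-1/r}D_s\eta\to d$ as $s\to\infty$, we get $H_j(d)=0$. This means $h_j(t^{1/r}d)=o(t^{1/N_j})$, that is, $N_j\omega_j(d)>r$.

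Next, $\ell_j(d)\le0$ whenever $N_j\le r$. For $N_j<r$ this follows from (8). For $N_j=r$ we have $\ell_j(d)=L_j(\eta)\le-H_j(\eta)\le0$.

Let $\bar d$ be the sum of the vectors (6) over all $i\in I$ with $N_i>r$. Then $\bar d\in C\cap V_{r+1}$, and $\ell_i(\bar d)<0$ for these $i$. Hence $d+\lambda\bar d\in C$ for large $\lambda$. The subspace property gives $N(d+\lambda\bar d)\ge r+1$. Thus $d+\lambda\bar d\in V_{r+1}$, and so $d\in V_{r+1}$. ■

The orders now acquire a geometric meaning through the maximal slacks

$$\sigma_i(t)=\max\{-f_i(x)\mid x\in\Omega(t)\},\qquad i=1,\dots,M.$$

**THEOREM 1:** *Let (A1) and (A2) hold, and let $X$ be compact. As $t\to0$,*

$$\sigma_i(t)\asymp t^{1/N_i}\ \text{ if } N_i<\infty,\qquad \frac{\ln\sigma_i(t)}{\ln t}\to0\ \text{ if } N_i=\infty .$$

*In particular the orders do not depend on the choice of $x^*\in S$. If all $f_j$ are analytic near some solution, then $N_i=\infty$ holds exactly when $f_i$ is negative at some solution.*

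*Proof:* Lemma 2 gives the lower bound for finite $N_i$. Since $\beta$ may be arbitrarily small and $\sigma_i$ is bounded, it also gives the assertion for $N_i=\infty$.

Let $N_i<\infty$, and suppose that $t_\nu^{-a_i}\sigma_i(t_\nu)\to\infty$ for some $t_\nu\to0$. Let $x^\nu$ attain $\sigma_i(t_\nu)$, and put $\theta_\nu=(t_\nu^{a_i}/\sigma_i(t_\nu))^{1/2}$. The points $\theta_\nu x^\nu$ eventually lie in $\Omega(t_\nu)$, and they tend to $0$. Convexity and lemmas 3 and 4 give

$$\theta_\nu\sigma_i(t_\nu)\le-f_i(\theta_\nu x^\nu)\le-\ell_i(\theta_\nu x^\nu)=O(t_\nu^{a_i}).$$

This contradicts $\theta_\nu\to0$.

Finally, let the data be analytic near $x^*=0$. Let $d$ be the sum of the vectors (6) with $N_i=\infty$. Then $d\in C\cap V_\infty$. For $j\in J$, (8) gives $\ell_j(d)=0$ and $\omega_j(d)=\infty$, so $f_j(sd)=0$ for small $s$. Every other constraint is inactive at $0$ or satisfies $\ell_i(d)<0$. For small $s>0$ the point $sd$ is therefore a solution at which all constraints of infinite order are inactive. The converse follows by computing the orders at a solution where $f_i<0$. ■

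For noncompact $X$ the orders are also independent of $x^*$, because the ball of section 1 can be chosen to contain any two solutions.

The inequality (9) is one-sided, since flat terms in $z$ are invisible in the Taylor series. The next lemma shows that these terms disappear if $z$ comes from a much lower level set and is slightly contracted.

**LEMMA 5:** *Let $t_\nu\to0$ and $t_\nu'/t_\nu\to0$, and let the points $y^\nu+z^\nu\in\Omega(t'_\nu)$ tend to $0$. Then*

$$\lim_{\nu\to\infty}t_\nu^{-a_j}f_j(D_{t_\nu}\eta+\theta z^\nu)=G_j(\eta)\qquad\text{for all } j\in J,\ \eta\in Y,\ 0<\theta<1 .$$

*Proof:* Since $\ell_j$ vanishes on $Z$, it suffices to treat

$$g_\nu(\eta)=t_\nu^{-a_j}h_j(D_{t_\nu}\eta+\theta z^\nu).$$

By lemma 4, $\zeta^\nu:=D_{t_\nu}^{-1}y^\nu\to0$. Hence $\ell_j(y^\nu)=o(t_\nu^{a_j})$, and

$$0\le h_j(y^\nu+z^\nu)\le t_\nu'-\ell_j(y^\nu)=o(t_\nu^{a_j}).$$

Apply convexity to the decomposition

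$$D_{t_\nu}\eta+\theta z^\nu=\theta(y^\nu+z^\nu)+(1-\theta)D_{t_\nu}\frac{\eta-\theta\zeta^\nu}{1-\theta}.$$

With lemma 3 we obtain

$$0\le\liminf g_\nu(\eta)\le\limsup g_\nu(\eta)\le H_j\Big(\frac{\eta}{1-\theta}\Big). \tag{11}$$

Now expand $y\mapsto h_j(y+\theta z^\nu)$ at $y=0$. We take the degree so high that the remainder at $y=D_{t_\nu}\eta$ is $o(t_\nu^{a_j})$. This is possible because the derivatives of $h_j$ are bounded near $0$. The terms of weight above $a_j$ contribute $o(1)$ to $g_\nu(\eta)$. Those of weight $a_j$ contribute $H_j(\eta)+o(1)$, because $z^\nu\to0$. Thus

$$g_\nu(\eta)=q_\nu(\eta)+H_j(\eta)+o(1),$$

where $q_\nu$ lies in the finite dimensional space spanned by the monomials in $\eta$ of weight below $a_j$.

By (11) the sequence $\{q_\nu\}$ is pointwise bounded, and hence bounded in this space. Each accumulation point $q$ satisfies

$$|q(\eta)|\le H_j(\eta)+H_j\big(\eta/(1-\theta)\big)\qquad\text{for all }\eta\in Y .$$

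So $q(D_s\eta)=O(s^{a_j})$ as $s\to0$. But $q(D_s\eta)$ is a linear combination of powers $s^b$ with $b<a_j$. Therefore $q=0$, and $g_\nu(\eta)\to H_j(\eta)$. ■

## 4. THE LOGARITHMIC METHOD OF CENTERS

Put

$$P(t)=\max_{x\in\Omega(t)}\,(t-f_0(x))\prod_{i=1}^m(-f_i(x)).$$

By (A1), $P(t)>0$ for $t>0$. The following inequalities are of a standard type (compare [11, 13]). We include the short proof.

**LEMMA 6:** *Let $x$ be a center of level $t$, and put $\mu=t-f_0(x)$. Then*

$$\mu\ge\frac{t}{m+1},\qquad -f_i(x)\ge\frac{\sigma_i(t)}{m+1},\quad i=1,\dots,m, \tag{12}$$

$$\ln P(t')-\ln P(t)\le\frac{t'-t}{\mu}\qquad\text{for all } t'>0. \tag{13}$$

*Proof:* Let $x'$ be feasible for (1). Each factor of the product is concave. So for small $s\ge0$ the optimality of $x$ implies

$$\Big(1-s+s\,\frac{t-f_0(x')}{\mu}\Big)\prod_{i=1}^m\Big(1-s+s\,\frac{f_i(x')}{f_i(x)}\Big)\le1 .$$

Differentiation at $s=0$ gives

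$$\frac{t-f_0(x')}{\mu}+\sum_{i=1}^m\frac{f_i(x')}{f_i(x)}\le m+1. \tag{14}$$

For $x'\in\Omega(t)$ all terms are nonnegative. Taking for $x'$ a solution of (1), or a point attaining $\sigma_i(t)$, yields (12). For (13), let $x'$ be a center of level $t'$. Apply $\ln s\le s-1$ to each of the $m+1$ factors of $P(t')/P(t)$, and use (14). ■

By (12), $t_{k+1}\le\frac m{m+1}t_k$. Hence $t_k\to0$, and every accumulation point of $\{x^k\}$ solves (1).

We collect the constraints of infinite order in the product

$$\pi(x)=\prod_{1\le i\le m,\ N_i=\infty}(-f_i(x)),$$

which equals $1$ if there are none. The next lemma says that a step has asymptotically the quotient $\rho$ from (4) if $\pi$ can be nearly preserved on a much lower level set.

**LEMMA 7:** *Let $x^\nu$ be centers of levels $\tau_\nu\to0$, with $x^\nu\to x^*\in S$. Suppose that there are levels $\tau'_\nu>0$ and points $\bar x^\nu\in\Omega(\tau_\nu')$ with*

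$$\tau_\nu'/\tau_\nu\to0,\qquad \bar x^\nu\to x^*,\qquad \liminf_{\nu\to\infty}\frac{\pi(\bar x^\nu)}{\pi(x^\nu)}\ge1. \tag{15}$$

*Then $f_0(x^\nu)/\tau_\nu\to\rho$.*

*Proof:* Use the coordinates of section 3 at $x^*=0$, and write $x^\nu=y^\nu+z^\nu$ and $\bar x^\nu=\bar y^\nu+\bar z^\nu$. By lemma 4 and (12), every subsequence has a further subsequence along which

$$D_{\tau_\nu}^{-1}y^\nu\to\eta,\qquad \frac{\tau_\nu}{\tau_\nu-f_0(x^\nu)}\to\gamma\in[1,m+1].$$

It suffices to prove $\gamma=1+\kappa$.

Put $A_0=1-G_0(\eta)$ and $A_j=-G_j(\eta)$ for $j\in J\setminus\{0\}$. By (9),

$$\limsup\frac{\tau_\nu-f_0(x^\nu)}{\tau_\nu}\le A_0,\qquad \limsup\frac{-f_j(x^\nu)}{\tau_\nu^{a_j}}\le A_j .$$

So all $A_j$ are nonnegative. Those with $j\le m$ are positive, by (12) and theorem 1. With $A=\prod_{j\in J,\,j\le m}A_j>0$ we get

$$P(\tau_\nu)\le(A+o(1))\,\tau_\nu^{1+\kappa}\,\pi(x^\nu). \tag{16}$$

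Fix $\lambda>0$ and $\theta\in(0,1)$, and put $s_\nu=\lambda\tau_\nu$. We construct a comparison point at level $s_\nu$. Apply lemma 2 with a $\beta$ that is also smaller than every positive $w_l$, and set

$$v^\nu=D_{s_\nu}\eta+\theta\bar z^\nu,\qquad \hat v^\nu=\theta v^\nu+(1-\theta)\hat x(s_\nu).$$

For $j\in J$, lemma 5 gives $s_\nu^{-a_j}f_j(v^\nu)\to G_j(\eta)$. The slack (7) of $\hat x(s_\nu)$ absorbs the error terms. So by convexity, for large $\nu$,

$$s_\nu-f_0(\hat v^\nu)\ge\theta A_0s_\nu,\qquad -f_j(\hat v^\nu)\ge\theta A_js_\nu^{a_j},\quad j\in J\setminus\{0\}. \tag{17}$$

Now let $N_i=\infty$, where $1\le i\le M$. By lemma 4 and the choice of $\beta$,

$$v^\nu-\theta\bar x^\nu=D_{s_\nu}\eta-\theta\bar y^\nu=o(s_\nu^\beta).$$

The function $f_i$ is convex and locally Lipschitz, and $f_i(0)\le0$. Hence $f_i(v^\nu)\le\theta f_i(\bar x^\nu)+o(s_\nu^\beta)$. Using (7) again, we obtain for large $\nu$

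$$-f_i(\hat v^\nu)\ge\theta^2(-f_i(\bar x^\nu))\ge0. \tag{18}$$

By (17) and (18), $\hat v^\nu\in\Omega(s_\nu)$ and

$$P(\lambda\tau_\nu)\ge\theta^{2m+1}A\,(\lambda\tau_\nu)^{1+\kappa}\,\pi(\bar x^\nu).$$

We combine this with (15) and (16), and then let $\theta\to1$. The result is

$$\liminf P(\lambda\tau_\nu)/P(\tau_\nu)\ge\lambda^{1+\kappa}.$$

Now (13) yields

$$(1+\kappa)\ln\lambda\le\gamma(\lambda-1)\qquad\text{for all }\lambda>0 .$$

Equality holds at $\lambda=1$, so the derivatives of the two sides agree there. Thus $\gamma=1+\kappa$. ■

**THEOREM 2:** *Let (A1)–(A3) hold. Compute the orders from (5) at any solution of (1), and put*

$$\kappa=\sum_{i=1}^m\frac1{N_i},\qquad\rho=\frac{\kappa}{1+\kappa}.$$

*(a) We have $\lim_{k\to\infty}t_k^{1/k}=\rho$.*

*(b) If $\kappa>0$, then for every $\delta>0$ the indices $k$ with $|t_{k+1}/t_k-\rho|\ge\delta$ form a set of density zero.*

*(c) Suppose that every constraint $i\le m$ with $N_i=\infty$ is inactive at some solution. Then $\lim_{k\to\infty}t_{k+1}/t_k=\rho$. This hypothesis holds whenever all $f_j$ are analytic near one solution.*

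*Proof:* Write $\rho_k=t_{k+1}/t_k$.

We begin with (c). By the hypothesis and (12), $\pi(x^k)$ is bounded away from zero. Consider a subsequence with limit $x^*$. Then $\pi(x^*)>0$, so (15) holds with $\bar x^\nu=x^*$ and $\tau'_\nu=\tau_\nu^2$. Lemma 7 gives $\rho_k\to\rho$ along this subsequence. By compactness the whole sequence $\{\rho_k\}$ converges to $\rho$. The assertion on analytic data follows from theorem 1.

For (a) and (b), call a set $B$ of indices *thin* if

$$\operatorname{card}\{k\in B\mid k\le K\}=o(\ln(1/t_K))\qquad\text{as } K\to\infty .$$

Finite sets are thin, and so are finite unions of thin sets. We claim that

$$B=\{k\mid|\rho_k-\rho|\ge\delta\}\ \text{ is thin for every }\delta>0. \tag{19}$$

Suppose that $B$ is not thin. By compactness there is a point $x^*$ such that none of the sets

$$B_\nu=\{k\in B\mid\|x^k-x^*\|\le1/\nu\},\qquad\nu=1,2,\dots,$$

is thin. This point is an accumulation point of $\{x^k\}$, so $x^*\in S$. Define

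$$R_\nu(t)=\max\{\pi(x)\mid x\in\Omega(t),\ \|x-x^*\|\le1/\nu\}.$$

For fixed $\nu$ this function is bounded and nondecreasing. Lemma 2 at $x^*$ gives $R_\nu(t)\ge c_\beta t^{m\beta}$ for every small $\beta>0$ and all small $t$. Hence $R_\nu>0$, and telescoping gives

$$\sum_{k=1}^{K-\nu}\ln\frac{R_\nu(t_k)}{R_\nu(t_{k+\nu})}\le\nu\ln\frac{R_\nu(t_1)}{R_\nu(t_K)}=o(\ln(1/t_K)).$$

All terms of the sum are nonnegative. So the indices whose term exceeds $1/\nu$ form a thin set. We can therefore choose $k_\nu\in B_\nu$ with $k_\nu\ge\nu$ and

$$R_\nu(t_{k_\nu+\nu})\ge e^{-1/\nu}R_\nu(t_{k_\nu})\ge e^{-1/\nu}\pi(x^{k_\nu}).$$

Put $\tau_\nu=t_{k_\nu}$ and $\tau_\nu'=t_{k_\nu+\nu}$, and let $\bar x^\nu$ attain $R_\nu(\tau'_\nu)$. Since $\tau_\nu'/\tau_\nu\le(m/(m+1))^\nu$, condition (15) holds. Lemma 7 gives $\rho_{k_\nu}\to\rho$, which contradicts $k_\nu\in B$. This proves (19).

Let $\kappa=0$ and $0<\delta<1$. Since every $\rho_k<1$, (19) implies

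$$\ln(t_1/t_K)\ge\big(K-1-o(\ln(1/t_K))\big)\ln(1/\delta).$$

Thus $\limsup t_K^{1/K}\le\delta$. This proves (a) for $\kappa=0$.

Let $\kappa>0$. We first show that $\inf_k\rho_k>0$. Consider a large $k$ with $\rho_k\le1/2$. Since $x^k\in\Omega(2t_{k+1})$, we have $P(2t_{k+1})\ge\rho_kP(t_k)$. For an upper estimate we use theorem 1 for the finite orders, the monotonicity of $\sigma_i$ for the infinite ones, and then (12):

$$P(2t_{k+1})\le2t_{k+1}\prod_{i=1}^m\sigma_i(2t_{k+1})\le c\,\rho_k^{1+\kappa}\,t_k\prod_{i=1}^m\sigma_i(t_k)\le c'\rho_k^{1+\kappa}P(t_k).$$

Hence $\rho_k^\kappa\ge1/c'$, as required.

It follows that $\ln(1/t_K)=O(K)$. Thin sets then have density zero, and (19) gives (b). The sequence $\{\ln\rho_k\}$ is bounded, so by (b) its arithmetic means converge to $\ln\rho$. This is (a). ■

*Remarks:* Let $p^+$ count the indices $i\le m$ with $u_i>0$ for some multiplier, and let $p^0$ count those active at every solution. Under the hypotheses of (3) these are the numbers used there, because by (12) a constraint that is inactive at some solution is inactive at $\lim x^k$. By lemma 1, $p^+\le\kappa\le(p^++p^0)/2$. Therefore

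$$\frac{p^+}{1+p^+}\le\rho\le\frac{p^++p^0}{2+p^++p^0}. \tag{20}$$

Suppose that $p^+<p^0$. Then the upper bound in (3) is never the rate $\rho$ of a smooth problem. For analytic data the lower bound is not the rate either, since all $p^0$ constraints then have finite order.

A minimizer $x(\mu)$ of the barrier function $f_0-\mu\sum_{i=1}^m\ln(-f_i)$ on $X$ is a center of level $f_0(x(\mu))+\mu$. This follows from $\ln s\le\ln\mu+(s-\mu)/\mu$. By (12) this level is at most $(m+1)\mu$. The proof of (c) applies to any centers whose levels tend to zero. So under (A1), (A2) and the hypothesis of (c), every bounded barrier trajectory satisfies

$$f_0(x(\mu))=(\kappa+o(1))\,\mu\qquad\text{as }\mu\to0 .$$

## 5. EXAMPLES AND SHARPNESS OF THE ASSUMPTIONS

In all examples $X=R^n$, and the solution and the multiplier are unique.

*Example 1.* Consider

$$x_1\to\min!\quad\text{subject to } x_{i+1}^2-x_i\le0,\quad i=1,\dots,m .$$

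Here (3) locates the quotients only in the interval $[1/2,\,m/(m+1)]$. We have $\sigma_i(t)=t^{2^{1-i}}$, so $N_i=2^{i-1}$ and $\kappa=2-2^{1-m}$. Theorem 2 gives

$$\lim_{k\to\infty}\frac{t_{k+1}}{t_k}=\frac{2^m-1}{3\cdot2^{m-1}-1}<\frac23 .$$

*Example 2.* Minimize $\sum_{i=1}^m x_i^{q_i}$ subject to $-x_i\le0$, where each $q_i$ is $1$ or even. Then $N_i=q_i$. Additional inactive constraints have order $\infty$. So every positive rate permitted by lemma 1 and theorem 2 occurs.

For the objective $\sum_i|x_i|^{q_i}$ with real $q_i>1$, the centers satisfy $q_i(x_i^k)^{q_i}=t_k-t_{k+1}$. The quotient is then constantly $\kappa/(1+\kappa)$ with $\kappa=\sum_i1/q_i$. Taking $1<q_i<2$ shows that (20) fails for $C^1$ data.

*Example 3: the quotients can diverge for $C^\infty$ data.* Let $\psi\ge0$ be a nonzero $C^\infty$ function supported in $[1/2,1]$, and put $r_\nu=1/\nu!$. Define $\varphi$ by

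$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(s)=\sum_{\nu\ge2}r_\nu^\nu\,\psi(s/r_\nu).$$

This function is convex, $C^\infty$, flat at $0$ and positive for $s>0$. Minimize $x_1+\varphi(x_2)$ subject to $-x_1\le0$ and $-x_2\le0$. Here $N_1=1$ and $N_2=\infty$, so $t_k^{1/k}\to1/2$.

With $\mu_k=t_k-t_{k+1}$, the centers satisfy $x_1^k=x_2^k\varphi'(x_2^k)=\mu_k$. Put $\varepsilon_k=\varphi(x_2^k)/\mu_k\in(0,1]$. Then

$$\frac{t_{k+1}}{t_k}=\frac{1+\varepsilon_k}{2+\varepsilon_k},\qquad\frac{\mu_{k+1}}{\mu_k}=\frac{1+\varepsilon_k}{2+\varepsilon_{k+1}}\ge\frac13 .$$

The function $\varphi$ is affine on $[r_{\nu+1},r_\nu/2]$. For large $\nu$, the increasing function $s\varphi'(s)$ thus maps $[r_\nu/8,r_\nu/2]$ onto an interval whose endpoints have ratio $4$. Some $\mu_k$ lies in this interval, and for this $k$

$$\varepsilon_k\ge1-\frac{r_{\nu+1}}{x_2^k}\ge1-\frac8{\nu+1}.$$

Hence $\limsup t_{k+1}/t_k=2/3$. So the hypothesis in theorem 2(c) cannot be omitted.

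*Example 4: the roots can diverge for $C^r$ data.* Fix an integer $r\ge1$ and put

$$q=r+3,\qquad g(L)=L(q+\sin\ln L),\qquad Q(L)=g'(L)=q+\sin\ln L+\cos\ln L .$$

Let $\varphi(s)=0$ for $s\le0$. For small $s>0$ let $\varphi(s)=e^{-g(L)}$ with $L=\ln(1/s)$. For these $s$,

$$\varphi'=\frac{Q\varphi}{s},\qquad\varphi''=\frac{(Q^2-Q-Q')\varphi}{s^2}>0,\qquad\varphi^{(j)}=O(s^{q-1-j}).$$

So $\varphi$ extends to a convex $C^r$ function on $R$. Minimize $\varphi(x)$ subject to $-x\le0$, and put $L_k=\ln(1/x^k)$. For large $k$ the optimality condition of (2) gives

$$g(L_k)-g(L_{k-1})=\ln(t_k/t_{k+1})=\ln(1+Q(L_k)).$$

The increments of $L_k$ therefore lie between two positive constants. It follows that $\ln L_k\to\infty$ with increments tending to zero, and that $\ln L_k$ varies by $O(\varepsilon)$ on a window $K\le k\le(1+\varepsilon)K$.

For a small fixed $\varepsilon$, we thus have $Q(L_k)>q+1$ throughout infinitely many windows, and $Q(L_k)<q-1$ throughout infinitely many others. The sequence $k^{-1}\ln(1/t_k)$ is bounded. If it converged, the means of $\ln(1+Q(L_k))$ over both families of windows would have the same limit, which is impossible. So $t_k^{1/k}$ has no limit.

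## 6. METHODS OF CENTERS WITH INVERSE POWERS

Let $p>0$. In step 2 of the method, let $x^k$ now minimize

$$(t_k-f_0(x))^{-p}+\sum_{i=1}^m(-f_i(x))^{-p} \tag{21}$$

over the points $x\in X$ with $f_0(x)<t_k$ and $f_i(x)<0$, $i=1,\dots,m$. If the iterates converge and the multiplier is unique, [7, theorem 7] gives the limit of $t_{k+1}/t_k$. This limit is zero when the multiplier vanishes. In that case the least of the orders, if finite, determines the order of convergence.

**THEOREM 3:** *Let (A1)–(A3) hold for the method based on (21). Suppose that $N=\min_{1\le i\le m}N_i$ satisfies $1<N<\infty$. Then $t_k\to0$ and*

$$t_{k+1}\asymp t_k^{\,q},\qquad q=\frac{N(p+1)}{N+p}>1 .$$

*Proof:* For $s>0$ define

$$\Phi(s)=\inf\Big\{\sum_{i=1}^m(-f_i(x))^{-p}\ \Big|\ x\in\Omega(s),\ f_i(x)<0,\ i=1,\dots,m\Big\}.$$

This function is finite, convex and nonincreasing. Theorem 1 bounds it from below and lemma 2 from above, so that $\Phi(s)\asymp s^{-p/N}$ as $s\to0$.

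For $\xi\in\partial\Phi(s)$ and $\lambda>1$, convexity gives

$$\frac{\Phi(s)-\Phi(\lambda s)}{(\lambda-1)s}\le-\xi\le\frac{\Phi(s/2)-\Phi(s)}{s/2}.$$

Fix $\lambda$ so large that $\Phi(\lambda s)\le\Phi(s)/2$ for all small $s$. Then $-\xi\asymp s^{-1-p/N}$.

The minimum of (21) is at most $(t_k-s)^{-p}+\Phi(s)$ for every $s\in(0,t_k)$. It is at least the value of this expression at $s=t_{k+1}$. Hence $t_{k+1}$ minimizes the expression, and

$$-p\,(t_k-t_{k+1})^{-p-1}\in\partial\Phi(t_{k+1}).$$

The levels decrease, so $t_k-t_{k+1}\to0$. Since $\partial\Phi$ is bounded on compact subsets of $(0,\infty)$, we must have $t_k\to0$. The subgradient estimate now gives $t_{k+1}\asymp(t_k-t_{k+1})^q$. Since $q>1$, it follows that $t_{k+1}=o(t_k)$, and therefore $t_{k+1}\asymp t_k^q$. ■

## 7. CONCLUDING REMARKS

Under (A1)–(A3), the root rate of the logarithmic method depends only on the Taylor series of the data at a single solution. A constraint that carries a positive multiplier contributes $1$ to $\kappa$. Every other constraint contributes one of the numbers $\frac12,\frac14,\frac16,\dots$ or $0$. Flat terms can disturb infinitely many steps, as in example 3, but they cannot change the limit (4). For $\kappa>0$, the number of steps needed to reach the accuracy $\varepsilon$ is therefore

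$$(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1+1/\kappa)}\qquad\text{as }\varepsilon\to0 .$$

These statements are asymptotic and concern exact centers. We have not estimated how many steps pass before the limiting rate becomes visible. Convexity is used throughout, so the proofs do not cover nonconvex problems.
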